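# HOW MANY SHUFFLES DOES THE SIMPLEX NEED? A DIMENSION LAW FOR MINI-BATCH CONTRASTIVE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the embeddings that minimize the contrastive loss over the mini-batches seen in $r$ epochs of random reshuffling. With $N$ samples and a fixed batch size, every pair of samples has shared a batch after $O(N\log N)$ epochs. Nevertheless, the optimum remains dimensionally collapsed for much longer. It reaches the dimension $N-1$ of the full-batch solution at a sharp, explicit threshold $r_\star\asymp N^2$. For $N^{3/2}\le r\le r_\star$, its Gram matrix has a truncated semicircle spectrum, and we find its rank to leading order. When also $r\ll r_\star$, the rank is about $1.41\,N(r/r_\star)^{3/10}$, and the excess full-batch loss decays like $r^{-3/10}$. The results hold at every fixed batch size and temperature.

## 1 INTRODUCTION

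The contrastive loss pulls the two views of a sample together and pushes different samples apart. With free embeddings in a large enough dimension, its full-batch minimizer is a regular simplex (Lu & Steinerberger, 2020). Sreenivasan et al. (2023) and Cho et al. (2024) show that averaging over all $\binom NB$ mini-batches preserves this minimizer. They also show that it is lost whenever two samples never share a batch.

Practice lies between these cases. The standard scheme, which Sreenivasan et al. call SHUFFLED-BATCH, draws a new random partition in every epoch. After $O(N\log N)$ epochs every pair has met, so the obstruction above disappears. Existing theory does not describe the optimum at that point. Koromilas et al. (2024) treat single-batch and expected losses, Lee et al. (2025) treat one fixed partition, and Kini et al. (2023) give connectivity conditions for the supervised loss.

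This paper asks: *After $r$ epochs of reshuffling, how many dimensions does the optimal embedding use?*

We locate the threshold for full dimension and find the law by which dimensions appear below it. This identifies a source of dimensional collapse different from the augmentation and encoder effects of Jing et al. (2022). Here the only cause is that some pairs meet slightly more often than others.

The closest mathematical work concerns random *linear* objectives over correlation matrices. Hastings (2000) and Aspelmeier & Moore (2004) predicted that their optimizers condense onto about $N^{2/5}$ eigenvectors at the spectral edge. Recent rigorous studies of rank in that setting are Bhardwaj & Narayanan (2026) and arXiv:2612.48601. We borrow the condensation picture, and we build feasible matrices by normalizing a spectral function, as Montanari & Sen (2016) do. Our objective is nonlinear, couples all pairs within a batch, and has two views. Its curvature determines the number of dimensions.

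**Summary of Main Theoretical Results.** The full-batch solution is the following configuration.

**Definition 1** (Simplex ETF). Unit vectors $u_1,\dots,u_N$ form a simplex equiangular tight frame if all their pairwise inner products equal $-1/(N-1)$. Their Gram matrix $X_{\rm ETF}$ has rank $N-1$.

**Main findings.** For $r\gg N\log N$, the optimum is unique up to isometry and its two views coincide. We prove that:

1. It has rank exactly $N-1$ when $r\ge(1+\varepsilon)r_\star$, and misses a positive fraction of the dimensions when $r\le(1-\varepsilon)r_\star$.
2. For $N^{3/2}\le r\le r_\star$, its Gram matrix is asymptotically a soft thresholding of the centered co-occurrence matrix.
3. For $N^{3/2}\le r\ll N^2$, its rank grows like $N^{2/5}r^{3/10}$.

For example, take $B=2$ at unit temperature. A round-robin schedule shows each batch once in $N-1$ epochs, so its optimum is the simplex. Reshuffling needs about $7.5N^2$ epochs just to reach the same dimension.

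## 2 PROBLEM SETTING

Fix a batch size $B\ge2$ and a temperature $\tau>0$. Sreenivasan et al. use $\tau=1$. For unit vectors $u_i,v_i\in\mathbb R^d$, the loss of a batch $\mathbb B\subseteq[N]$ is

$$\mathcal L^{\rm con}(\mathcal U_{\mathbb B},\mathcal V_{\mathbb B})=-\frac1{|\mathbb B|}\sum_{i\in\mathbb B}\left[\log\frac{e^{u_i^\top v_i/\tau}}{\sum_{j\in\mathbb B}e^{u_i^\top v_j/\tau}}+\log\frac{e^{v_i^\top u_i/\tau}}{\sum_{j\in\mathbb B}e^{v_i^\top u_j/\tau}}\right].$$

The full-batch loss is the case $\mathbb B=[N]$. Draw $r$ independent uniform partitions of $[N]$ into batches of size $B$. Let $\mathcal S$ list the resulting batches with multiplicity. We study

$$\min_{\mathcal U,\mathcal V}\ \frac1{|\mathcal S|}\sum_{\mathbb B\in\mathcal S}\mathcal L^{\rm con}(\mathcal U_{\mathbb B},\mathcal V_{\mathbb B})\quad\text{s.t.}\quad\|u_i\|=\|v_i\|=1\ \ \forall i.\tag{1}$$

Throughout, $N\to\infty$ through multiples of $B$, and $r/(N\log N)\to\infty$. We write "w.h.p." for "with probability tending to one". Set

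$$p=\frac1{e^{1/\tau}+B-1},\qquad a=\frac\tau{1-p},\qquad r_\star=\frac{4a^2(N-1)^2}{B-1},\qquad\theta=\frac12\sqrt{\frac{r_\star}r}.\tag{2}$$

For $i\ne j$, let $A_{ij}$ count the batches containing both $i$ and $j$, and put $A_{ii}=0$. Define

$$W=\frac{\mathbb EA-A}{\sqrt{r(B-1)}}.\tag{3}$$

Let $\nu$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. Let $\xi<2$ be the unique solution of

$$\theta\int(x-\xi)_+\,d\nu(x)=1.\tag{4}$$

Then $\xi>-2$ exactly when $r<r_\star$. Functions of symmetric matrices, including $(\cdot)_+$, act on eigenvalues.

## 3 THEORETICAL RESULTS

We first show that the dimension of the optimum is well defined.

**Lemma 1** (Unique aligned optimum). *W.h.p. there is a matrix $X^\star$ of rank at most $N-1$ with the following property. For every $d\ge\operatorname{rank}X^\star$, the minimizers of Eq. (1) are exactly the configurations with $u_i=v_i$ and $u_i^\top u_j=X^\star_{ij}$ for all $i,j$.*

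Our two main results describe $X^\star$ on either side of $r_\star$.

**Theorem 1** (Optimization above the threshold). *Fix $\varepsilon>0$ and let $r\ge(1+\varepsilon)r_\star$. W.h.p., $\operatorname{rank}X^\star=N-1$, and $X^\star-X_{\rm ETF}-\theta W$ has operator norm $o(1)$.*

**Theorem 2** (Optimization near and below the threshold). *Let $N^{3/2}\le r\le4r_\star$. W.h.p.,*

$$\operatorname{rank}X^\star=(1+o(1))\,N\,\nu\big((\xi,\infty)\big),\qquad\|X^\star-\theta(W-\xi I)_+\|_F=o(\|X^\star\|_F).$$

For instance, half of the dimensions are present at $r=\frac4{9\pi^2}r_\star\approx0.045\,r_\star$. Further below the threshold, the formula becomes a power law.

**Corollary 1** (The 3/10 law). *Let $N^{3/2}\le r=o(N^2)$. W.h.p.,*

$$\operatorname{rank}X^\star=(1+o(1))\,\frac2{3\pi}\Big(\frac{15\pi}2\Big)^{3/5}N\Big(\frac r{r_\star}\Big)^{3/10}.$$

*The full-batch loss of the optimum exceeds that of the simplex ETF by*

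$$(1+o(1))\,\frac{10}{7\tau^2\operatorname{rank}X^\star}.$$

By Lemma 1, this describes the solution of Eq. (1) even for some dimensions $d=o(N)$. With fewer epochs we prove only an upper bound.

**Proposition 1.** *If $r\le N^{3/2}$, then w.h.p. $\operatorname{rank}X^\star\le N^{0.99}$.*

Theorem 2 and Proposition 1 give $\operatorname{rank}X^\star\le(1-c_\varepsilon)N$ throughout $N\log N\ll r\le(1-\varepsilon)r_\star$, for some $c_\varepsilon>0$. Hence the threshold in Theorem 1 is sharp. All proofs are in Appendix B.

## 4 DETAILS OF THE APPROACH

**Quadratic model.** After rescaling, the gradient of the loss at a Gram matrix $X$ has off-diagonal entries close to $a-\theta W_{ij}+X_{ij}$. The constant term centers the embeddings. What remains resembles the nearest correlation matrix problem (Higham, 2002) for $\theta W$, which suggests the solution $\theta(W-\xi I)_+$. Eq. (4) is its trace constraint.

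**Rank.** Closeness to a low-rank matrix does not bound the rank, because $X^\star$ could have many tiny eigenvalues. We therefore control the dual solution as well. Its diagonal consists of $N$ unknown multipliers that depend on $W$. Lemma 3 bounds their deviation in the one direction that could enlarge the dual kernel.

**Full dimension.** The error in the quadratic model is too large in Frobenius norm to rule out a few missing dimensions. We show that it is small in operator norm, and then remove it by one correction step.

## 5 CONCLUSION

Under reshuffling, the optimum needs order $N^2$ epochs to reach full dimension, far more than it takes to compare every pair. Our results concern global minimizers with free embeddings, and do not address SGD iterates or shared encoders. We leave open whether the 3/10 law extends below $N^{3/2}$ epochs, and whether adaptive batch selection lowers the threshold.

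## A ADDITIONAL DEFINITIONS

Positive constants $c,C$ depend only on $B$, $\tau$ and fixed cutoff functions. Write $J=\mathbf 1\mathbf 1^\top$ and $Q=I-J/N$, so $X_{\rm ETF}=\frac N{N-1}Q$.

For a matrix $M$, let $\|M\|$ be its operator norm and $|M|_\infty$ its largest absolute entry. Let $M^\circ$ be $M$ with its diagonal set to zero, and let $n_M(\mathcal I)$ count its eigenvalues in an interval $\mathcal I$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\odot$ for the entrywise product, and $O_F(s)$ for a matrix of Frobenius norm $O(s)$. Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal.

**Definition 2.** Let $\mathcal H$ be the space of symmetric matrices with zero diagonal and zero row sums. Let $\Pi$ be the orthogonal projection onto it.

Under simultaneous permutation of rows and columns, $\mathcal H$ is the irreducible representation $(N-2,2)$, of dimension $N(N-3)/2$. In particular, it has no nonzero invariant element. Its orthogonal complement among zero-diagonal symmetric matrices consists of the matrices $(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top)^\circ$.

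For symmetric $M$, we have $\Pi M=Q(M-\operatorname{diag}y)Q$, where $y$ solves $(1-2/N)y_i+N^{-2}\sum_jy_j=(QMQ)_{ii}$. Thus, for $N\ge6$,

$$\|\Pi M\|\le\|M\|+2\max_i|(QMQ)_{ii}|\le3\|M\|.\tag{5}$$

We use the following published results.

**(T1)** Let $D_1,\dots,D_r$ be symmetric $n\times n$ martingale differences with $\|D_t\|\le b$. Then $\mathbb P(\|\sum D_t\|\ge u)\le2ne^{-u^2/(8rb^2)}$ (matrix Azuma). If they are independent and $\|\sum\mathbb ED_t^2\|\le V$, the bound is $2ne^{-u^2/(2V+2bu/3)}$ (matrix Bernstein). Both are in Tropp (2012). For $n=1$, the second bound holds without independence, and for the largest partial sum, if $V$ bounds the sum of the conditional variances (Freedman, 1975).

**(T2)** Let $G_0$ be a Gaussian orthogonal ensemble matrix with off-diagonal variance $1/N$. For large $N$, with probability at least $1-N^{-10}$, each eigenvalue lies within $N^{-1/2}$ of the corresponding quantile of $\nu$ (Erdős et al., 2012). We also use the standard bound $\mathbb E\|G_0\|^3\le C$.

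**(T3)** Let $W$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $b$. Let $G$ be centered Gaussian with the same covariance. Put $\sigma^2=\|\mathbb EW^2\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E(x^\top Wy)^2$. With probability at least $1-Ne^{-u}$,

$$\big|\|W\|-\|G\|\big|\le C\big(\sigma_*u^{1/2}+b^{1/3}\sigma^{2/3}u^{2/3}+bu\big)$$

(Brailovskaya & van Handel, 2024).

## B MAIN THEORETICAL RESULTS

### B.1 The aligned problem

Let $b_t(i)$ be the $B-1$ other members of the batch of $i$ in epoch $t$. Put

$$w=\mathbb EA_{12}=\frac{r(B-1)}{N-1}=\frac{a^2(N-1)}{\theta^2},\qquad\beta=\sqrt{\frac{\log N}w}+\frac1N=o(1).$$

For $z\in\mathbb R^{B-1}$, define

$$\psi(z)=\frac{\tau^2}{p(1-p)}\log\Big(e^{1/\tau}+\sum_ke^{z_k/\tau}\Big).$$

This function has positive partial derivatives and a positive definite Hessian. At zero, its gradient is $a\mathbf 1$ and its Hessian is $I-\frac p{1-p}(J-I)$.

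For a matrix $x$, write $x_i=(x_{ij})_{j\ne i}$ and set

$$F_i(x_i)=\frac1w\sum_{t=1}^r\psi\big((x_{ij})_{j\in b_t(i)}\big),\qquad F(x)=\sum_iF_i(x_i).$$

Let $P(x)$ have zero diagonal and entries $P_{ij}=\partial_jF_i(x_i)$, and let $g=(P+P^\top)/2$. These functions ignore the diagonal of $x$. When $u_i=v_i$ for all $i$, the objective in Eq. (1) is an increasing affine function of $F$ at the Gram matrix. Moreover,

$$g(0)=P(0)=aA/w=a(J-I)-\theta W.\tag{6}$$

**Lemma 2** (Curvature). *W.h.p., $\max_{i\ne j}|A_{ij}/w-1|\le C\beta$ and the following holds. For all symmetric zero-diagonal $x,x'$ with entries bounded by $\mu\le1$, and $y=x-x'$,*

$$\langle g(x)-g(x'),y\rangle\ge c\|y\|_F^2,\qquad\|P(x)-P(x')\|_F\le C\|y\|_F,\tag{7}$$

$$g(x)-g(x')=y+\Lambda(y)+O_F\big((\beta+\mu)\|y\|_F\big),\tag{8}$$

*where $\Pi\Lambda(y)=0$ and $\|\Lambda(y)\|_F\le C\|y\mathbf 1\|/\sqrt N$.*

*Proof.* Put $q=p(B-2)/(1-p)$. The matrix $\nabla^2F_i(0)$ is a sum of independent positive semidefinite matrices of norm at most $C/w$. Its mean is

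$$\mathbb E\nabla^2F_i(0)=I-\frac q{N-2}(J-I).\tag{9}$$

Apply matrix Bernstein with $b,V\le C/w$. W.h.p., for every $i$, the deviation from this mean has norm at most $C\beta$. The diagonal entries of $\nabla^2F_i(0)$ are $A_{ij}/w$, which gives the first claim.

For any vector $h$,

$$\frac1w\sum_t\sum_{j\in b_t(i)}h_j^2=\sum_j\frac{A_{ij}}wh_j^2\asymp\|h\|^2.$$

Hence, for $|z|_\infty\le\mu$, we have $cI\preceq\nabla^2F_i(z)\preceq CI$ and $\|\nabla^2F_i(z)-\nabla^2F_i(0)\|\le C\mu$. Integrate along the segment from $x'$ to $x$ and symmetrize. This gives Eqs. (7) and (8), with

$$\Lambda(y)=-\frac q{2(N-2)}(yJ+Jy)^\circ.\qquad\square$$

From now on we work on this event. By Eq. (7), $F$ has a unique minimizer $X^\star$ over $\mathcal C$. Since $I$ is strictly feasible, the optimality conditions provide a matrix $Z^\star$ with

$$Z^\star\succeq0,\qquad(Z^\star)^\circ=g(X^\star),\qquad Z^\star X^\star=0.$$

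Its off-diagonal entries are positive. Therefore $\operatorname{rank}X^\star\le\dim\ker Z^\star\le N-1$.

**Lemma 3** (Approximate certificates). *Let $X\in\mathcal C$ and $Z\succeq0$. Put*

$$\Gamma=\langle Z,X\rangle+\|g(X)-Z^\circ\|_F^2,\qquad K=\|Z\odot X\|+\|X\|+|X^\circ|_\infty\sqrt\Gamma.$$

*Then, for every $s>0$,*

$$\|X^\star-X\|_F^2+\langle Z^\star,X\rangle+\langle Z,X^\star\rangle\le C\Gamma,\tag{10}$$

$$\operatorname{rank}X^\star\le n_Z([0,s])+CK\Gamma/s^2.\tag{11}$$

*Proof.* The matrix $H=X^\star-X$ has zero diagonal, so Eq. (7) gives

$$c\|H\|_F^2\le\langle Z^\star-Z,H\rangle+\sqrt\Gamma\|H\|_F\le\Gamma-\langle Z^\star,X\rangle-\langle Z,X^\star\rangle+\sqrt\Gamma\|H\|_F.$$

Both inner products on the right are nonnegative, and Eq. (10) follows.

Write $Z^\star=Z+E+\operatorname{diag}\delta$, where $E$ has zero diagonal. Eqs. (7) and (10) give $\|E\|_F^2\le C\Gamma$. Set $h_i=(-\delta_i)_+$. By the Schur product theorem, both $Z\odot X$ and

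$$Z^\star\odot X=Z\odot X+E\odot X+\operatorname{diag}\delta$$

are positive semidefinite. Their quadratic forms at $\mathbf 1$ are at most $C\Gamma$. Their quadratic forms at $h$ are at most $CK\|h\|^2$, because $h^\top(\operatorname{diag}\delta)h\le0$ and $\|E\odot X\|\le|X^\circ|_\infty\|E\|_F$. By Cauchy–Schwarz, their bilinear forms at $(h,\mathbf 1)$ are therefore $O(\sqrt{K\Gamma}\|h\|)$.

Also, $(X^2)_{ii}\le\|X\|$ gives $|h^\top(E\odot X)\mathbf 1|\le\|E\|_F\|X\|^{1/2}\|h\|$. Consequently,

$$\|h\|^2=-h^\top(\operatorname{diag}\delta)\mathbf 1=h^\top\big[(Z+E-Z^\star)\odot X\big]\mathbf 1\le C\sqrt{K\Gamma}\,\|h\|.$$

Since $K\ge1$, the matrix $E'=\operatorname{diag}h-E$ satisfies $\|E'\|_F^2\le CK\Gamma$. It also satisfies $Z^\star\succeq Z-E'$.

At most $CK\Gamma/s^2$ eigenvalues of $E'$ exceed $s$. The form $Z^\star$ is positive definite on the intersection of the spectral subspaces $\{Z>s\}$ and $\{E'\le s\}$. The codimension of this intersection bounds $\dim\ker Z^\star$, which proves Eq. (11). $\square$

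### B.2 The co-occurrence matrix

For real $f\in C_c^\infty(\mathbb R)$, write $f(x)=\int\hat f(s)e^{\mathrm isx}ds$ and $m_k=\int|s|^k|\hat f(s)|\,ds$. The function $f$ is deterministic but may depend on $N$.

**Lemma 4.** *Each of the following holds w.h.p.*

*(i) $\|W\|\le2+N^{-1/7}$.*

*(ii) $|f(W)-\mathbb Ef(W)|_\infty\le C(m_1N^{-1/2}+m_2r^{-1/2})\log N$.*

*(iii) If $cN^{-1/10}\le\kappa\le C$ and $L$ is fixed, then uniformly for $|y-2|\le L\kappa$,*

$$n_W((y,\infty))=N\nu((y,\infty))+o(N\kappa^{3/2}).$$

*Proof.* Write $W=\sum_tW_t$, with one summand per epoch. The summands are independent, centered, and lie in $\mathcal H$. They satisfy

$$\|W_t\|\le Cr^{-1/2},\qquad\|W_t\|_F^2=\frac{N(N-B)}{r(N-1)}.$$

Their law is permutation invariant, so their covariance is scalar on the irreducible space $\mathcal H$:

$$\mathbb E\langle W_t,M\rangle^2=\frac vr\|\Pi M\|_F^2,\qquad v=\frac{2(N-B)}{(N-1)(N-3)}.\tag{12}$$

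Thus $G=\sqrt{Nv/2}\;\Pi G_0$ has the covariance of $W$. Here $Nv/2=1+O(1/N)$, and $\mathcal H$ has codimension $2N$ among symmetric matrices. Hence $\mathbb E\|G-G_0\|_F^2\le C$.

(i) By Eq. (5), (T2) and Gaussian tails, w.h.p. $\|G\|\le2+C\sqrt{\log N/N}$. Apply (T3) with $\sigma\le C$, $\sigma_*^2\le v$, $b\le CN^{-1/2}$ and $u=2\log N$.

(ii) By Duhamel's formula, the $k$th derivative of $M\mapsto f(M)$ in direction $H$ has norm at most $m_k\|H\|^k$. The first derivative is

$$\int\mathrm is\hat f(s)\int_0^1e^{\mathrm iusM}He^{\mathrm i(1-u)sM}\,du\,ds.$$

Each of its entries is a linear functional of $H$ bounded by $m_1\|H\|_F$. Put $D_t=f(W)_{ij}-f(W-W_t)_{ij}$. Taylor expansion at $W-W_t$ and Eq. (12) give

$$|D_t|\le\frac{Cm_1}{\sqrt r},\qquad\mathbb E\big[D_t^2\mid(W_s)_{s\ne t}\big]\le C\Big(\frac{m_1^2}{rN}+\frac{m_2^2}{r^2}\Big).$$

Let $\mathbb E_t$ condition on the first $t$ epochs. The Doob martingale of $f(W)_{ij}$ has increments $(\mathbb E_t-\mathbb E_{t-1})D_t$. Since $r\ge N$, Freedman's inequality and a union bound over $i,j$ prove (ii).

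(iii) Following Lindeberg's method, replace the $W_t$ one at a time by independent copies of $G/\sqrt r$. The first two moments match, so each replacement changes the expected normalized trace of $f$ by at most $Cm_3r^{-3/2}$. Next compare $G$ with $G_0$ by the Hoffman–Wielandt inequality, and use (T2). This gives

$$\Big|\frac1N\mathbb E\operatorname{tr}f(W)-\int f\,d\nu\Big|\le C\big(m_3r^{-1/2}+m_1N^{-1/2}+m_0N^{-10}\big).\tag{13}$$

For $f(x)=\phi((x-2)/\kappa)$ with $\phi$ fixed, we have $m_k=O(\kappa^{-k})$. The errors in (ii) and Eq. (13) are then $O(\kappa^{-3}N^{-1/2}\log N)=o(\kappa^{3/2})$.

By (i), no eigenvalue exceeds $2+\kappa$. An interval of length $\epsilon\kappa$ within $O(\kappa)$ of $2$ has $\nu$-mass $O(\epsilon\kappa^{3/2})$. Sandwich the counting function between such test functions on a grid of mesh $\epsilon\kappa$, and use monotonicity between grid points. Letting $\epsilon\to0$ proves (iii). $\square$

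**Lemma 5** (Trial matrices). *Let $f\ge0$ and $X_0=Qf(W)Q$. Suppose that $\mathbb E\operatorname{tr}X_0=N$ and*

$$N^{-1}+(m_1N^{-1/2}+m_2r^{-1/2})\log N\le\Delta=o(1).$$

*W.h.p., $\operatorname{tr}X_0\le2N$, and there is $X\in\mathcal C$ with*

$$|X^\circ|_\infty\le C\Delta,\qquad\|X\|\le C\|X_0\|,\qquad\|X-X_0\|_F\le C\Delta\|X_0\|_F.$$

*Moreover, for every $Z=Z_1+aJ$ with $Z_1\succeq0$,*

$$\langle Z,X\rangle\le2\langle Z_1,X_0\rangle+CN\Delta^2(\|Z_1\|+\|X_0\|),\qquad\|Z\odot X\|\le\|Z_1\|+a\|X\|.$$

*Proof.* The mean of $X_0$ is permutation invariant, annihilates $\mathbf 1$, and has trace $N$. It therefore equals $X_{\rm ETF}$. Since $X_0=f(W)-f(0)J/N$, Lemma 4(ii) gives $|X_0-I|_\infty\le C\Delta$.

Set $X=(I+H)X_0(I+H)$, where $H$ is diagonal with entries $(X_0)_{ii}^{-1/2}-1=O(\Delta)$. The first bounds follow at once. For the bound on $\langle Z,X\rangle$, use $X\preceq2X_0+2HX_0H$ and $X_0\mathbf 1=0$, together with

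$$\operatorname{tr}(HX_0H)\le CN\Delta^2,\qquad\mathbf 1^\top HX_0H\mathbf 1\le CN\Delta^2\|X_0\|.$$

The last bound follows from $Z_1\odot X\preceq\|Z_1\|I$ and $J\odot X=X$. $\square$

### B.3 Proof of Lemma 1 (Unique aligned optimum)

Apply Lemma 3 with $X=I$ and $Z=aJ+\theta(3I-W)$. By Eq. (6), $\Gamma=N(a+3\theta)=o(N^2)$. Hence $\|X^\star-I\|_F=o(N)$, and Lemma 2 gives $\|P(X^\star)-aJ\|_F=o(N)$.

Let $\pi_i$ be the row sums of $P(X^\star)$, and write $g^\star=g(X^\star)$. The partial derivatives of $\psi$ are bounded below on $[-1,1]^{B-1}$, so $\pi_i\ge cN$. Also $\sum_i(\pi_i-aN)^2=o(N^3)$. Together these give $\sum_i\pi_i^{-1}=1/a+o(1)$. By Cauchy–Schwarz, uniformly in $z$,

$$z^\top g^\star z\le a\Big(\sum_iz_i\Big)^2+o(N)\|z\|^2\le(1+o(1))\sum_i\pi_iz_i^2.$$

Therefore $2\operatorname{diag}\pi-g^\star\succ0$.

Now take unit vectors $u_i,v_i$ in any dimension. Their objective is the same increasing affine function as before, evaluated at $\Phi=\frac12(F(y)+F(y'))$, where

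$$y_{ij}=1+u_i^\top v_j-u_i^\top v_i,\qquad y'_{ij}=1+v_i^\top u_j-u_i^\top v_i.$$

Let $S^\pm$ be the Gram matrices of the vectors $(u_i\pm v_i)/2$. Then $S^++S^-\in\mathcal C$, and $\frac12(y+y')_{ij}=S^+_{ij}-S^-_{ij}+2S^-_{ii}$. Convexity of $F$ gives

$$\begin{aligned}\Phi-F(X^\star)&\ge\langle g^\star,S^+-S^--X^\star\rangle+2\langle\operatorname{diag}\pi,S^-\rangle\\&=\langle Z^\star,S^++S^-\rangle+2\langle\operatorname{diag}\pi-g^\star,S^-\rangle\\&\ge\langle2\operatorname{diag}\pi-g^\star,S^-\rangle.\end{aligned}$$

The last step uses $\langle Z^\star,S^+\rangle\ge0$ and $Z^\star_{ii}\ge0$.

Thus $\Phi\ge F(X^\star)$. Equality forces $S^-=0$, and then $S^+=X^\star$ by uniqueness. This configuration exists whenever $d\ge\operatorname{rank}X^\star$. $\square$

### B.4 Proof of Theorem 1 (Optimization above the threshold)

Here $2\theta\le(1+\varepsilon)^{-1/2}$, $w\ge cN$ and $\sqrt r/w\le C$. Put $\mu=\sqrt{\log N/N}$ and $x=\theta W$. By Lemma 2, $|x|_\infty\le C\beta\le C\mu$.

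**Step 1: the residual is small in operator norm.** We claim that w.h.p.

$$\|\Pi g(x)\|\le CN^{-1/4}\log N.\tag{14}$$

Entrywise Taylor expansion gives

$$g(x)=g(0)+L[x]+T[x,x]+O_F(N\mu^3).$$

Here $L[z]$ and $T[z,z']$ are the symmetric parts of the matrices with rows $\nabla^2F_i(0)z_i$ and $\frac12\nabla^3F_i(0)[z_i,z'_i,\cdot]$. Write $L=\sum_tL_t$ by epochs. Let $\bar L,\bar T$ be the expectations of these maps, with their arguments held fixed. By Eqs. (6) and (9),

$$\Pi(g(0)+\bar L[x])=\frac{q}{N-2}\,x,$$

which has norm $O(1/N)$.

Next consider $T-\bar T$. At three fixed sign vectors, the form $\nabla^3F_i(0)-\mathbb E\nabla^3F_i(0)$ is a sum of $r$ independent centered terms bounded by $C/w$. Apply (T1) and take a union bound over the at most $N2^{3N}$ choices of $i$ and signs. W.h.p. all these values are $O(\sqrt N)$. By multilinearity, the bound extends to all arguments in the unit cube.

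Before symmetrization, each row of $(T-\bar T)[x,x]$ therefore has $\ell_1$ norm at most $C\mu^2\sqrt N$. Its entries are bounded by $C\mu^2$. So the Frobenius norm is at most $C\mu^2N^{3/4}=CN^{-1/4}\log N$.

The remaining terms are $\sum_t\Psi_t[x]$, where

$$\Psi_t[z]=\Pi\big((L_t-\mathbb EL_t)[z]+\bar T[\theta W_t,z]\big).$$

The linear map $\Psi_t$ depends only on epoch $t$ and has mean zero. The absolute row sums of $L_t[z]$ and of its mean are at most $C|z|_\infty/w$. Those of $\theta W_t$ are at most $C/w$. Averaging over the other members of a batch gives

$$|\bar T[z',z]_{ij}|\le C|z|_\infty\Big(|z'_{ij}|+\frac1N\sum_k\big(|z'_{ik}|+|z'_{jk}|\big)\Big).$$

These row-sum bounds and Eq. (5) imply $\|\Psi_t[z]\|\le C|z|_\infty/w$.

Split $x=x_{<t}+\theta W_t+x_{>t}$ into earlier, current and later epochs. By Freedman's inequality, w.h.p. all $x_{<t}$ and $x_{>t}$ have entries bounded by $C\mu$. This leaves three sums:

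- The terms $\Psi_t[x_{<t}]\,\mathbf 1\{|x_{<t}|_\infty\le C\mu\}$ are martingale differences.
- The analogous terms with $x_{>t}$ are martingale differences in reverse order.
- The terms $\Psi_t[\theta W_t]$ are independent. They are centered, since their means are invariant elements of $\mathcal H$.

Every term has norm at most $C\mu/w$. Matrix Azuma bounds each sum by $C\mu\sqrt{r\log N}/w\le C\mu\sqrt{\log N}$. This proves Eq. (14).

**Step 2: one correction.** Put $x_0=X_{\rm ETF}^\circ+x$ and $R=\Pi g(x_0)$. Eq. (8) for the pair $x_0,x$ gives $R=\Pi g(x)+O_F(\mu)$. Hence $\|R\|\le N^{-1/5}$.

Eq. (8) for the pair $x_0,0$ gives $g(x_0)=a(J-I)+O_F(\sqrt{\log N})$. Decomposing the difference orthogonally,

$$g(x_0)=a(J+\zeta\mathbf 1^\top+\mathbf 1\zeta^\top)^\circ+R,\qquad\|R\|_F^2+N\|\zeta\|^2\le C\log N.$$

Define

$$X=X_{\rm ETF}+\theta W-R,\qquad Z=a(\mathbf 1+\zeta)(\mathbf 1+\zeta)^\top.$$

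The matrix $X$ has unit diagonal and annihilates $\mathbf 1$. By Lemma 4(i), its other eigenvalues are at least $1-2\theta-o(1)$, which is bounded away from zero. So $X\in\mathcal C$.

Since $R\mathbf 1=0$, Eq. (8) gives

$$g(X)=g(x_0)-R+O_F(N^{-1/5}\sqrt{\log N}).$$

Hence $\|g(X)-Z^\circ\|_F\le a\|\zeta\|^2+o(1)=o(1)$. Also $\langle Z,X\rangle=a\zeta^\top X\zeta=o(1)$. Lemma 3 yields $\|X^\star-X\|_F=o(1)$.

This proves the approximation and shows that $X^\star$ has at least $N-1$ positive eigenvalues. Lemma 1 gives the matching upper bound on the rank. $\square$

### B.5 Proof of Theorem 2 (Optimization near and below the threshold)

Here $1/4\le\theta\le CN^{1/4}$. Put $\kappa=\theta^{-2/5}$, which lies in the range of Lemma 4(iii). By Eq. (4) and the square-root decay of the semicircle density,

$$2-\xi\asymp\kappa,\qquad\nu((\xi,\infty))\asymp\kappa^{3/2}.$$

**Step 1: the trial function.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\eta=N^{-1/4}$ and

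$$f_y(x)=\theta\,(x-y)\,\chi\big((x-y)/\eta\big)\,\chi(4-x).$$

This function vanishes for $x\le y$. For $x\le3$, it differs from $\theta(x-y)_+$ by at most $\theta\eta$.

For bounded $y$, we have $\|f_y\|_1+\|f_y''\|_1\le C\theta$ and $\|f_y^{(4)}\|_1\le C\theta\eta^{-2}$. Therefore

$$|\hat f_y(s)|\le C\theta\min(1,s^{-2},\eta^{-2}s^{-4}),\qquad m_1\le C\theta\log N,\qquad m_2\le C\theta/\eta.$$

Since $r\ge N^{3/2}$, we may take $\Delta=C\theta N^{-1/2}\log^2N=o(1)$ in Lemma 5. Note that $\beta\le C\Delta$.

To meet the trace condition, take $y=\xi\pm\epsilon\kappa$ with $\epsilon$ small and fixed. Integrating the counting function in Lemma 4(iii) gives, w.h.p.,

$$\frac1N\operatorname{tr}Qf_y(W)Q=\theta\int(x-y)_+\,d\nu+o(1).$$

Here the smoothing contributes $O(\theta\eta\kappa^{3/2})=o(1)$, and $Q$ contributes $O(\theta/N)$. By Lemma 4(ii), the expectation obeys the same formula. The two main terms lie on opposite sides of $1$, at distance at least $c\epsilon$. By continuity, there is a deterministic $\xi'=\xi+o(\kappa)$ with $\mathbb E\operatorname{tr}Qf_{\xi'}(W)Q=N$.

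**Step 2: the certificate.** Let $X_0$ and $X$ be given by Lemma 5 for $f_{\xi'}$. Define

$$Y=\theta Q(W-\xi'I)_+Q,\qquad Z_1=\theta Q(\xi'I-W)_+Q,\qquad Z=Z_1+aJ.$$

Since $Q$ commutes with $W$, we have $Z_1X_0=0$. Lemmas 4 and 5 give

$$\|Z_1\|+\|X_0\|\le C\theta,\qquad\|X_0\|_F^2\le CN\theta,\qquad\|X_0-Y\|_F^2\le C\theta^2\eta^2N\kappa^{3/2}.$$

The identity $Y-Z_1=\theta(W-\xi'Q)$ turns Eq. (6) into $g(0)=(Z-Y)^\circ+O_F(\theta)$. Also $\|\Lambda(X^\circ)\|_F\le C\|X^\circ\|\le C\theta$. Thus Eq. (8) gives

$$g(X)-Z^\circ=(X-Y)^\circ+O_F\big(\theta+\Delta\sqrt{N\theta}\big).$$

Combining this with Lemma 5,

$$\Gamma+\|X-Y\|_F^2\le C\big(\theta^3\log^4N+\theta^2\eta^2N\kappa^{3/2}\big)\le CN^{19/20}\kappa.\tag{15}$$

For the last step, divide the two terms by $N\kappa$. They become $\theta^{17/5}N^{-1}\log^4N$ and $\theta^{9/5}N^{-1/2}$, both of which are $O(N^{-1/20})$.

It follows that $K\le C\theta+C\Delta\sqrt\Gamma\le C\theta$. By Eq. (10), $\|X^\star-Y\|_F^2\le CN^{19/20}\kappa$.

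**Step 3: the rank.** Fix $\epsilon>0$ and take $s=\epsilon\theta\kappa$. Since $\theta\kappa^{5/2}=1$,

$$K\Gamma/s^2\le C\epsilon^{-2}N^{19/20}\kappa^{3/2}=o(N\kappa^{3/2}).$$

Eq. (11) therefore gives

$$\operatorname{rank}X^\star\le n_W([\xi'-\epsilon\kappa,\infty))+o(N\kappa^{3/2}).$$

In the other direction, the Eckart–Young theorem gives

$$\operatorname{rank}X^\star\ge n_Y((s,\infty))-\frac{\|X^\star-Y\|_F^2}{s^2}\ge n_W((\xi'+\epsilon\kappa,\infty))-o(N\kappa^{3/2}).$$

By Lemma 4(iii), both bounds equal $N\nu((\xi,\infty))+O(\epsilon N\kappa^{3/2})$. Letting $\epsilon\to0$ proves the rank formula.

Finally, Lemma 4 gives

$$\|\theta(W-\xi I)_+\|_F^2=(1+o(1))\,N\theta^2\int(x-\xi)_+^2\,d\nu\asymp N\kappa^{-3/2},\tag{16}$$

$$\|Y-\theta(W-\xi I)_+\|_F^2\le C\theta^2\big((\xi'-\xi)^2N\kappa^{3/2}+1\big)=o(N\kappa^{-3/2}).$$

Together with the bound on $\|X^\star-Y\|_F$, these prove the approximation. $\square$

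### B.6 Proof of Corollary 1 (The 3/10 law)

Now $\theta\to\infty$, so $\lambda=2-\xi\to0$. The semicircle density at $2-s$ is asymptotic to $\sqrt s/\pi$ as $s\downarrow0$. Hence

$$\int_\xi^2(x-\xi)^k\,d\nu\sim c_k\lambda^{k+3/2},\qquad c_0=\frac2{3\pi},\quad c_1=\frac4{15\pi},\quad c_2=\frac{16}{105\pi}.$$

Eq. (4) gives $\lambda\sim(c_1\theta)^{-2/5}$. Theorem 2 then gives $\operatorname{rank}X^\star\sim Nc_0(c_1\theta)^{-3/5}$, which is the stated formula. By Eq. (16),

$$\frac{\|X^\star\|_F^2\,\operatorname{rank}X^\star}{N^2}\to\frac{c_0c_2}{c_1^2}=\frac{10}7,\qquad\frac{\|X^\star\|_F^2}N\to\infty.$$

The full-batch loss at $X^\star$ equals

$$2\log N-\frac2\tau+\frac2N\sum_i\log(1+t_i),\qquad t_i=\frac1N\sum_j\big(e^{X^\star_{ij}/\tau}-1\big).$$

For the simplex ETF, the corresponding last term is $O(1/N)$. Since $(X^\star\mathbf 1)_i^2\le\langle J,X^\star\rangle$, we have

$$\sum_it_i^2\le\frac CN\Big(\langle J,X^\star\rangle+\sum_{i,j}|X^\star_{ij}|^3\Big).$$

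Taylor expansion therefore shows that the excess loss is

$$\frac{\|X^\star\|_F^2}{\tau^2N^2}+O(N^{-2})\Big(N+\langle J,X^\star\rangle+\sum_{i,j}|X^\star_{ij}|^3\Big).$$

Take $X$ and $Z$ from Section B.5. Eq. (10) gives

$$a\langle J,X^\star\rangle\le\langle Z,X^\star\rangle\le C\Gamma,\qquad\sum_{i,j}|X^\star_{ij}|^3\le C\big(N+\Delta\|X\|_F^2+\Gamma\big).$$

By Eq. (15), $\Gamma=o(N)$. So the error is $o(\|X^\star\|_F^2/N^2)$, and the claim follows. $\square$

### B.7 Proof of Proposition 1

Here $\theta\ge cN^{1/4}$. Take $\kappa=N^{-1/25}$ and $f(x)=\alpha\,\phi((x-2)/\kappa)$, where $\phi$ is a fixed smooth function that is positive on $(-1,1)$ and zero elsewhere. Choose $\alpha$ so that $\mathbb E\operatorname{tr}Qf(W)Q=N$. By Eq. (13), $\alpha\asymp\kappa^{-3/2}$. Lemma 5 thus applies with $\Delta=C\kappa^{-7/2}N^{-1/2}\log N$.

Set $Z_1=\theta((2+\kappa)I-W)$ and $Z=Z_1+aJ$. Lemma 4(i) gives $Z_1\succeq0$, and Eq. (6) gives $Z^\circ=g(0)$. Using the support of $f$ and Eq. (7),

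$$\langle Z_1,X_0\rangle\le4N\theta\kappa,\qquad\|g(X)-Z^\circ\|_F^2\le C\|X\|_F^2\le CN\kappa^{-3/2}.$$

For large $N$, we have $\Delta^2\le\kappa$ and $\kappa^{-3/2}\le\theta\kappa$. Therefore

$$\Gamma\le CN\theta\kappa,\qquad K\le C\theta+C\kappa^{-3}\sqrt\theta\,\log N\le C\theta.$$

Apply Eq. (11) with $s=\theta N^{-1/100}$. Since $Z\succeq Z_1$, Lemma 4(iii) at scale $N^{-1/100}$ yields

$$\operatorname{rank}X^\star\le n_W\big((2-N^{-1/100},\infty)\big)+CN^{1+1/50}\kappa\le C\big(N^{0.985}+N^{0.98}\big)\le N^{0.99}.\qquad\square$$
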